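# How far ahead must a time-coherent duration prior read the score?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear semi-Markov chain is time-coherent with a music score if, under non-discriminative observation, its Forward estimate gives every note its nominal duration. We let the duration priors depend on the score in any way, and ask how much of its future they need. Scores are infinite, with durations in $\{a,\dots,b\}$, $2\le a<b$. Let $\sigma$ be the prior standard deviation of the end time of note $n$. If the priors are log-concave with uniformly bounded means and are coherent on every score, then the first $n$ of them depend on the score at least $(a/b)\,\sigma\log\sigma-O(\sigma)$ time steps beyond that note. On periodic scores the factor $a/b$ can be removed. Conversely, we construct Markov chains that are coherent on every score and need only $\sigma\log\sigma+O(\sigma)$ time steps, which for them is of order $\sqrt n\log n$ notes. This determines the worst-case look-ahead, including its leading constant.

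## 1. INTRODUCTION

A score follower estimates in real time which note of a known score is being played. Hidden semi-Markov models suit this task because each note can carry its own duration prior [4]. When the signal does not distinguish the notes, these priors alone drive the estimate.

Cuvillier [1] proposed that the estimate should then reproduce the nominal durations, and called this *time-coherency*. He showed that log-concave priors make the Forward estimate move monotonically, although it may skip notes. This programme is pursued in [2, 3]. The model of [1] chooses the prior of a note from its nominal duration alone. A natural way to improve it is to let the prior also depend on the surrounding notes.

This paper determines how much context is needed. Let $\sigma_n$ be the prior standard deviation of the end time of note $n$. For infinite scores with durations in $\{a,\dots,b\}$, we prove two results.

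* **Lower bound.** Suppose that a rule is coherent on every score and uses log-concave priors with uniformly bounded means, or more generally uniformly regular priors (Definition 3). Even if it knows the whole past, it must read $(a/b)\sigma_n\log\sigma_n-O(\sigma_n)$ time steps ahead on every score, and $\sigma_n\log\sigma_n-O(\sigma_n)$ on every periodic score.
* **Construction.** There is a rule with geometric priors that is coherent on every score and reads at most $\sigma_n\log\sigma_n+O(\sigma_n)$ time steps ahead.

To our knowledge, the literature contains no bound on this look-ahead. The closest idea comes from control theory: a system with unstable internal dynamics needs a preview of the signal it tracks. Zou and Devasia [5] quantify a sufficient preview for a given linear system. Here the system is nonlinear, its time scale grows along the score, and the lower bound must hold against every choice of regular priors.

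Section 2 gives the background and section 3 defines the look-ahead. Section 4 proves the lower bound, and section 5 the construction.

## 2. BACKGROUND & MOTIVATION

### Linear semi-Markov chains

Fix integers $2\le a<b$. A *score* is a sequence $l=(l_j)_{j\ge1}$ in $\{a,\dots,b\}$, and $L_j=l_1+\dots+l_j$, with $L_0=0$.

A linear chain $(S_t)_{t\ge 1}$ visits states $1,2,\dots$ for independent durations $X_j$, with occupancy distributions $d_j$ on $\mathbb N^*=\{1,2,\dots\}$. We write
$$T_j=X_1+\dots+X_j,\qquad \mu_j=\mathbb EX_j,\qquad M_j=\mathbb ET_j,\qquad V_j=\sigma_j^2=\operatorname{Var}T_j ,$$
and $D_j(u)=\mathbb P(X_j\ge u)$. Under non-discriminative observation, the Forward estimate at time $t$ is a mode, in $j$, of
$$F_j(t)=\mathbb P(S_t=j)=\sum_{u\ge1}D_j(u)\,\mathbb P(T_{j-1}=t-u).$$

### Why context matters

The following picture is only a guide. When $\sigma_j$ is large, $F_j(t)$ is close to $\mu_j$ times a Gaussian density of width $\sigma_j$. If no state is to be skipped, neighbouring means must be almost equal, whatever the nominal durations. The chain therefore needs about $\sigma_j$ notes to change its speed, and must start in advance. The influence of a future note decays exponentially on that scale, and the logarithm comes from reducing an error of order $\sigma_j$ to one time step.

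## 3. CRITERION OF COHERENCY AND HORIZON OF A RULE

### Coherent rules

**Definition 1.** A chain is *coherent* with $l$ if $j$ is the unique mode at time $t$ whenever $L_{j-1}<t\le L_j$. It is *$\tau$-coherent* if every state $j$ is a mode at some time $t$ with $|t-L_j|\le\tau$.

The first notion is criterion 1 of [1], without ties. The second is much weaker, and suffices for the lower bound.

**Definition 2.** A *rule* assigns a sequence $(d_j)$ to every score. A score $l'$ *agrees with $l$ up to time $x$* if $l'_j=l_j$ whenever $L_{j-1}\le x$. The *horizon* $H_n(l)$ is the least integer $H\ge0$ such that all scores agreeing with $l$ up to time $L_n+H$ receive the same $d_1,\dots,d_n$. It is $\infty$ if there is no such integer.

The duration-indexed families of [1] have horizon $0$.

### Regular priors

Put $\varepsilon(d)=\sum_u d(u)d(u+1)$.

**Definition 3.** A distribution $d$ is *$K$-regular* if there is $u_0\le K$ such that $d(u)\le K\varepsilon(d)e^{-u/K}$ for all $u\ne u_0$.

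No lower bound on the variance is imposed, and point masses are allowed. Every light-tailed distribution that charges two consecutive integers is $K$-regular for some $K$. The class also contains the priors recommended in [1]. As usual, a log-concave distribution is supported on an interval.

**Lemma 1.** *Log-concave distributions with mean at most $\mu$ are $K$-regular, with $K$ depending only on $\mu$.*

*Proof.* Let $u_0$ be a mode. Markov's inequality gives $d(u_0)\ge1/(4\mu)$ and $d(u)\le\mu/u$. Hence $u_0\le4\mu^2$, and $d(U)\le d(u_0)/2$ for $U=\lceil8\mu^2\rceil$. By log-concavity, $d(u+1)\le2^{-1/U}d(u)$ for $u\ge U$. For $u\ne u_0$ we also have $d(u)\le\max d(u_0\pm1)\le4\mu\,\varepsilon(d)$. Together these give $d(u)\le8\mu\,\varepsilon(d)2^{-u/U}$ for $u\neq u_0$. ∎

From now on, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $a,b,K,\tau$ and on the number $B$ introduced below. "Large" and "small" refer to such constants. Logarithms are natural.

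## 4. UNCOHERENCY OF SHORT HORIZONS

### A local expansion

The next lemma follows the classical method of tilting and Fourier inversion [6].

**Lemma 2.** *Let $d_1,\dots,d_n$ be $K$-regular, let $t$ be an integer, and put $x=(t-M_n)/V_n$. If $V_n$ is large and $|x|$ is small, then $\mathbb P(T_n=t)>0$. Moreover there are $\vartheta=x+O(x^2)$, $\alpha=O(1/V_n)$ and $W=V_n(1+O(|x|))$ such that, for all integers $y$,*
$$\frac{\mathbb P(T_n=t-y)}{\mathbb P(T_n=t)}=e^{\vartheta y}\pi(y),\qquad \pi(y)=1+\alpha y-\frac{y^2}{2W}+O\big(|y|^3V_n^{-3/2}\big).$$

*Proof.* Write $V=V_n$ and $\varepsilon_i=\varepsilon(d_i)$. For $|\vartheta|\le1/(2K)$, let $\tilde d_i(u)$ be proportional to $d_i(u)e^{\vartheta u}$. The normalizing constants lie in $[c,C]$.

By regularity, the second and third absolute central moments of $\tilde d_i$ are $O(\varepsilon_i)$. Also $\varepsilon(\tilde d_i)\ge c\varepsilon_i$, because the terms with $u>C$ contribute at most half of $\varepsilon_i$. Any distribution $d$ has variance at least $\varepsilon(d)$, as one sees from $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$ with $X'$ an independent copy. So the variance of $\tilde d_i$ is comparable to $\varepsilon_i$, and $V$ is comparable to $\sum\varepsilon_i$.

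Thus $\psi(\vartheta)=\log\mathbb Ee^{\vartheta T_n}$ satisfies $\psi'''=O(V)$. The equation $\psi'(\vartheta)=t$ has a solution $\vartheta=x+O(x^2)$, and we put $W=\psi''(\vartheta)$.

Let $g_i$ be the centred characteristic function of $\tilde d_i$, and $v_i$ the variance of $\tilde d_i$. For $|\omega|\le\pi$,
$$|g_i(\omega)|^2\le1-2\varepsilon(\tilde d_i)(1-\cos\omega),\qquad |g_i(\omega)-e^{-v_i\omega^2/2}|\le C\varepsilon_i|\omega|^3 .$$
For $g=\prod g_i$, it follows by telescoping that
$$|g(\omega)|\le e^{-cV\omega^2},\qquad |g(\omega)-e^{-W\omega^2/2}|\le CV|\omega|^3e^{-cV\omega^2}.$$
The tilted probability of $\{T_n=t-y\}$ is $\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)e^{i\omega y}d\omega$. Expanding $e^{i\omega y}$ to second order turns it into $I_0+I_1y-I_2y^2/2+O(|y|^3V^{-2})$, where
$$I_0=(2\pi W)^{-1/2}+O(V^{-1}),\qquad I_1=O(V^{-3/2}),\qquad I_2=I_0/W+O(V^{-2}).$$
Divide by $I_0$ and undo the tilt. ∎

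### The dynamics of a coherent chain

Let $e_j=L_j-M_j$ and $\theta_j=e_j/V_j$. Coherency forces a recursion whose leading terms do not depend on the shape of the priors.

**Lemma 3.** *Consider a $\tau$-coherent chain with $K$-regular priors. Then $|e_j|\le C(1+\sigma_j)$ for all $j$. When $\sigma_j$ is large, there are numbers $z_j$, determined by $d_1,\dots,d_j$ and $L_j$, such that $z_j=1/\mu_j+O(1/\sigma_j)$ and*
$$z_{j+1}-z_j=\frac{e_j}{V_j}+O\Big(\frac1{V_j}\Big),\qquad e_{j+1}-e_j=l_{j+1}-\frac1{z_j}+O\Big(\frac1{\sigma_j}\Big).\tag{1}$$

*Proof.* We use throughout that $1\le\mu_j\le C$ and $0\le V_{j+1}-V_j\le C$.

*A first bound.* Let $j$ be a mode at time $t$, and let $x=|t-M_j|$. The first index $i$ with $M_i\ge t$ satisfies $|i-j|\le x+1$. By Chebyshev's inequality, $|S_t-i|\le C(1+\sigma_i)$ with probability at least $1/2$. Hence
$$F_j(t)\ge c(1+V_j+x)^{-1/2}.$$
On the other hand, $F_j(t)\le\min\{\mathbb P(T_j\ge t),\mathbb P(T_{j-1}<t)\}$. Chernoff's bound with parameter $\pm c/(1+\sigma_j)$ gives $F_j(t)\le Ce^{-cx/(1+\sigma_j)}$. Comparing the two bounds,
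$$|e_j|\le C(1+\sigma_j)\log(2+\sigma_j).\tag{2}$$
This settles the case of bounded $\sigma_j$. For large $\sigma_j$, it shows that $\theta_j$ is small and that $\theta_{j+1}-\theta_j=O(1/V_j)$.

*The recursion.* Let $|t-L_j|\le\tau+b$. The functions $F_j$ and $F_{j+1}$ are the convolutions of the law of $T_{j-1}$ with $D_j$ and with $d_j*D_{j+1}$. These kernels have uniformly exponential tails and total masses $\mu_j$ and $\mu_{j+1}$. After normalization their means are $\nu_j$ and $\mu_j+\nu_{j+1}$, where $\nu_j=\sum_uuD_j(u)/\mu_j$. Lemma 2, applied to $T_{j-1}$, gives
$$\log\frac{F_{j+1}(t)}{F_j(t)}=\log\frac{\mu_{j+1}}{\mu_j}+(\mu_j+\nu_{j+1}-\nu_j)\theta_j+O(\theta_j^2+1/V_j).$$
By $\tau$-coherency, the left side is nonpositive at one such $t$ and nonnegative at one such $t$. So the explicit terms on the right sum to $O(\theta_j^2+1/V_j)$.

Put $z_j=\mu_j^{-1}e^{-\nu_j\theta_j}$. Then $\log(z_{j+1}/z_j)=\mu_j\theta_j+O(\theta_j^2+1/V_j)$, so that
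$$z_{j+1}-z_j=\theta_j+O(\theta_j^2+1/V_j).\tag{3}$$
Sum (3) over $m=\lceil\sigma_j\rceil$ steps and use (2). This gives $z_{j+m}-z_j=m\theta_j+O(1)$. Since $z$ is bounded, $\theta_j=O(1/\sigma_j)$. Hence $z_{j+1}-z_j=O(1/\sigma_j)$ and $\mu_{j+1}=1/z_j+O(1/\sigma_j)$. All the claims follow. ∎

In particular $\mu_{j+1}-\mu_j=O(1/\sigma_j)$, even if one note is long and the next is short. To obtain the sharp constant we also need to know how large the means can be.

**Lemma 4.** *In the setting of Lemma 3, suppose that $L_k-L_j\le\lambda(k-j)+B$ for all $j<k$. If $\sigma_n$ is large, then $1/z_n\le\lambda+C\sigma_n^{-1/2}$.*

*Proof.* Put $\sigma=\sigma_n$ and $m=\lfloor\sqrt\sigma\rfloor$. Note that $n\ge c\sigma^2$. On the window $|j-n|\le\sigma^{7/4}$, $V_j$ is comparable to $\sigma^2$. Let $j$ minimize $z_j+(j-n)^2/\sigma^3$ on this window. Then $z_j\le z_n$ and $|j-n|=O(\sigma^{3/2})$. So $j\pm m$ lie in the window, and
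$$z_{j+m}-2z_j+z_{j-m}\ge-2m^2/\sigma^3 .$$
For $|i-j|\le m$, Lemma 3 gives $\mu_i=1/z_j+O(m/\sigma)$ and $\theta_i=e_i/V_j+O(m/\sigma^3)$. Therefore
$$z_{j+m}-2z_j+z_{j-m}=\sum_{i=j}^{j+m-1}\frac{e_i-e_{i-m}}{V_j}+O\Big(\frac m{\sigma^2}\Big)\le\frac{m^2}{V_j}\Big(\lambda-\frac1{z_j}\Big)+O\Big(\frac m{\sigma^2}\Big).$$
Thus $1/z_n\le1/z_j\le\lambda+O(1/m)$. ∎

### The lower bound

**Proposition 1.** *Consider a rule that uses $K$-regular priors and is $\tau$-coherent on every score. Let $a\le\lambda_-\le\lambda_+\le b$ and $B\ge0$, and let $l$ be a score with*
$$\lambda_-(k-j)-B\le L_k-L_j\le\lambda_+(k-j)+B\qquad(0\le j<k).$$
*Then, for every $n$ with $\sigma_n>0$,*
$$H_n(l)\ge\frac{\lambda_-}{\lambda_+}\,\sigma_n(\log\sigma_n-C).$$

Every score satisfies the hypothesis with $(\lambda_-,\lambda_+,B)=(a,b,0)$. A periodic score satisfies it with $\lambda_-=\lambda_+$ and some $B$.

*Proof.* We may assume that $\sigma=\sigma_n$ is large and that $H=H_n(l)$ is finite. Let $N$ be the last index with $L_{N-1}\le L_n+H$. Since $H\ge\lambda_-(N-n-1)-B$, it suffices to prove
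$$N-n\ge\frac{\sigma}{\lambda_+}(\log\sigma-C).\tag{4}$$
We may therefore assume $N-n\le\sigma\log\sigma$.

Let $l'$ and $l''$ coincide with $l$ through note $N$, and continue with constant durations $a$ and $b$ respectively. The three scores receive the same $d_1,\dots,d_n$. Their chains thus have the same $V_n$, $e_n$ and $z_n$. By Lemma 3, each chain satisfies, for $j\ge n$,
$$z_{j+1}-z_j=\frac{e_j}{\sigma^2}+O\Big(\frac1{\sigma^2}+\frac{j-n}{\sigma^3}\Big),\qquad e_{j+1}-e_j=l_{j+1}-\frac1{z_j}+O\Big(\frac1\sigma\Big).\tag{5}$$
Also $c\le z_j\le1+o(1)$, where $o(1)$ refers to $\sigma\to\infty$.

*Step 1: the two continuations have already separated at $N$.* Put $\Delta_k=z''_{N+k}-z'_{N+k}$ and $\Gamma_k=e''_{N+k}-e'_{N+k}$. By (5),
$$\Gamma_{k+1}-\Gamma_k=b-a+\frac{\Delta_k}{z'_{N+k}z''_{N+k}}+O(1/\sigma).$$
Fix a constant $\eta\in(0,1]$ so small that this increment is at least $1/2$ whenever $\Delta_k\ge-3\eta$. We claim that
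$$|\Delta_0|+|\Gamma_0|/\sigma\ge\eta.\tag{6}$$
Otherwise, (5) and induction on $k\le\lceil6\sigma\rceil$ give
$$\Gamma_k\ge\frac k2-\eta\sigma,\qquad \Delta_k\ge-\eta-\frac{\eta k}\sigma+\frac{k^2}{4\sigma^2}-O\Big(\frac{\log\sigma}\sigma\Big).$$
The induction continues because the last expression is at least $-\eta-\eta^2-o(1)\ge-3\eta$. At $k=\lceil6\sigma\rceil$ we get $\Delta_k\ge2-o(1)$, which contradicts the bounds on $z$. This proves (6).

*Step 2: separation takes time.* By (6), one of the two continuations, say $l'$, satisfies $|z'_N-z_N|+|e'_N-e_N|/\sigma\ge\eta/2$. The argument for $l''$ is identical.

By Lemma 4, the chain of $l$ has $1/z_j\le\Lambda:=\lambda_++C\sigma^{-1/2}$ for $j\ge n$. Put
$$\gamma=\frac\Lambda\sigma,\qquad \xi_j=|z'_j-z_j|+\frac{|e'_j-e_j|}{\Lambda\sigma}.$$
Then $\xi_n=0$ and $\xi_N\ge c$. We have $1/(z_jz'_j)\le\Lambda^2+C|z'_j-z_j|$. Subtracting the equations (5) of the two chains gives, for $n\le j<N$ and a constant $C_1$,
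$$\xi_{j+1}\le(1+\gamma)\xi_j+C_1\gamma\xi_j^2+C_1\gamma^2\big(1+\gamma(j-n)\big).$$
Set $\zeta_j=\xi_j+C_1\gamma\big(2+\gamma(j-n)\big)$. Then $\zeta_{j+1}\le(1+\gamma)\zeta_j+C_1\gamma\zeta_j^2$, which implies
$$\frac1{\zeta_{j+1}}+C_1\ge\frac1{1+\gamma}\Big(\frac1{\zeta_j}+C_1\Big).$$
Since $\zeta_n=2C_1\gamma$ and $\zeta_N\ge c$, we obtain $e^{\gamma(N-n)}\ge c/\gamma$. Hence $N-n\ge(\sigma/\Lambda)(\log\sigma-C)$. This gives (4), because $\sigma^{-1/2}\log\sigma$ is bounded. ∎

Under these hypotheses, a horizon that stays bounded along a score forces $\sum_j\operatorname{Var}X_j<\infty$. So no fixed window of context, and no amount of memory, can make regular priors coherent on all scores while their total variance diverges. If the individual variances are bounded below, the horizon is at least of order $\sqrt n\log n$.

## 5. COHERENCY WITH THE OPTIMAL HORIZON

We now attain the bound with Markov chains. In this section, constants depend only on $a$ and $b$.

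### State probabilities of a Markov chain

Let $q_j$ be the self-transition probability of state $j$, and $p_j=1-q_j=1/\mu_j$. Let $h_k$ be the complete homogeneous symmetric polynomial of degree $k$, with $h_k=0$ for $k<0$. Summing over paths gives
$$\mathbb P(T_n=n+k)=p_1\cdots p_n\,h_k(q_1,\dots,q_n),\qquad F_j(t)=p_1\cdots p_{j-1}\,h_{t-j}(q_1,\dots,q_j).$$
For $n\ge2$ and $k\ge1$, let $\rho_n(k)=h_k/h_{k-1}$, evaluated at $(q_1,\dots,q_n)\in[0,1]^n$, with value $0$ at the origin. The identity
$$h_k(q_1,\dots,q_n)=h_k(q_1,\dots,q_{n-1})+q_nh_{k-1}(q_1,\dots,q_n)\tag{7}$$
shows that, for $t>j$ and all $q_i\in(0,1)$,
$$F_{j+1}(t)-F_j(t)\quad\text{has the sign of}\quad1+q_{j+1}-q_j-\rho_{j+1}(t-j).\tag{8}$$

We write $\mu_i(r)=r/(r-q_i)$ for $r>q_i$. This quantity is nonincreasing in $r$, increasing in $q_i$, and equal to $\mu_i$ at $r=1$. The first three facts below are standard. The fourth is an analogue, for geometric variables, of Darroch's relation between mode and mean [8].

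**Lemma 5.**

1. *$\rho_n(k)$ is nonincreasing in $k$, strictly if all $q_i>0$. It is continuous on $[0,1]^n$.*
2. *$\rho_n(k)$ is nondecreasing in each $q_i$.*
3. *If $(q_1,\dots,q_{n-1})\ne0$, then $\rho_n(k)-q_n$ is positive and nonincreasing in $q_n$, strictly decreasing if $k\ge2$.*
4. *If all $q_i>0$, then $\rho=\rho_n(k)$ exceeds every $q_i$, and there are weights $w_i\ge0$ with sum $1$ such that $n+k-1=\sum_{i\le n}(1-w_i)\mu_i(\rho)$.*

*Proof.* (1) By the Jacobi–Trudi identity [7], $h_k^2-h_{k-1}h_{k+1}$ is the Schur polynomial of shape $(k,k)$. It has nonnegative coefficients and contains $(q_1q_2)^k$. Continuity at the origin follows from $\rho_n(k)\le\rho_n(1)=\sum q_i$.

(2) The generating function of $(h_k)$ gives $\partial_ih_k=\sum_{y\ge1}q_i^{y-1}h_{k-y}$. So
$$\partial_i\log\rho_n(k)=\sum_{y\ge1}q_i^{y-1}\beta_y,\qquad\beta_y=\frac{h_{k-y}}{h_k}-\frac{h_{k-1-y}}{h_{k-1}},\tag{9}$$
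and $\beta_y\ge0$ by part 1.

(3) Divide (7) by $h_{k-1}(q_1,\dots,q_n)$.

(4) Part 3 and symmetry give $\rho>q_i$. Put $A_i(k)=q_i\partial_i\log h_k$ and $w_i=A_i(k)-A_i(k-1)$. Then $w_i\ge0$ by part 2. Euler's identity gives $\sum_iA_i(k)=k$, so $\sum w_i=1$. The formula for $\partial_ih_k$ gives $\rho A_i(k)=q_i(1+A_i(k-1))$. This rearranges to $A_i(k)=(1-w_i)(\mu_i(\rho)-1)$. Sum over $i$. ∎

### Chains that know the whole score

By (8), state $j+1$ overtakes state $j$ at the right time if $1+q_{j+1}-q_j$ lies strictly between two consecutive values of $\rho_{j+1}$. We describe its position between them by an *offset* $s_j\in[1/4,3/4]$. The freedom in these offsets will later absorb changes in the distant future.

Put $k_j=L_j-j$. Since $a\ge2$, we have $1\le k_1<k_2<\cdots$. Consider the system
$$1+q_{j+1}-q_j=r_j,\qquad r_j:=(1-s_j)\rho_{j+1}(k_j)+s_j\rho_{j+1}(k_j+1)\qquad(j\ge1).\tag{10}$$

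**Proposition 2.** *For every score $l$ and all offsets $s$, system (10) has a solution in $[0,1]^{\mathbb N^*}$. Every such solution has $0<q_j<1$, defines a chain coherent with $l$, and satisfies $\mu_j\le48b$.*

*Proof. Existence.* Let $G_j(q)=1+q_{j+1}-q_j-r_j$. Map $q$ to the sequence of numbers $q_j+G_j(q)$, each truncated to $[0,1]$. This is a continuous self-map of $[0,1]^{\mathbb N^*}$, so it has a fixed point by the Schauder–Tychonoff theorem. Every solution of (10) is also a fixed point. We show that every fixed point lies in $(0,1)^{\mathbb N^*}$, and hence solves (10).

If $q_j=1$, then $G_j<0$ by Lemma 5(3), which is impossible. Suppose that $j$ is the first index with $q_j=0$, so that $G_j\le0$. If $j=1$, direct evaluation gives $G_1=1$. If $j>1$, then $G_{j-1}=0$, so $r_{j-1}=1-q_{j-1}<1$. By Lemma 5(3), $r_j-q_{j+1}$ is at most its value at $q_{j+1}=0$. That value is at most $r_{j-1}$, by Lemma 5(1) and $k_j\ge k_{j-1}+1$. So $G_j>0$ in both cases, a contradiction.

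*Coherency.* By (8) and Lemma 5(1), $F_{j+1}(t)<F_j(t)$ for $j\le t\le L_j$, and $F_{j+1}(t)>F_j(t)$ for $t>L_j$. For $t<j$ both vanish. So $j$ is the unique mode when $L_{j-1}<t\le L_j$. This is the monotone-ratio argument of [1].

*Bounded means.* Apply Lemma 5(4) at $k_j$ and at $k_j+1$. Since $r_j$ lies between the corresponding ratios,
$$\sum_{i\le j+1}\mu_i(r_j)\ge L_j,\qquad\sum_{i\le j+1}\mu_i(r_j)-\max_{i\le j+1}\mu_i(r_j)\le L_j+1.\tag{11}$$
Put $\Sigma_j=M_{j+1}-\max_{i\le j+1}\mu_i$. By (10), $r_j-1$ has the sign of $\mu_{j+1}-\mu_j$. From (11), and from $r_j>q_i$ for $i\le j+1$, we get three facts:

* (i) if $\mu_{j+1}\ge\mu_j$, then $M_{j+1}\ge L_j$;
* (ii) if $\Sigma_j>L_j+1$, then $\mu_{j+1}>\mu_j$;
* (iii) $p_{j+1}<p_j+p_i$ for all $i\le j+1$.

Suppose that $n$ is the first index with $\mu_n>48b$. Then $M_n\ge L_{n-1}$, by (i) if $n>1$ and trivially otherwise. By (iii), $\mu_{n+i}\ge\mu_n/(i+1)$. Since $\frac12+\frac13+\frac14=\frac{13}{12}$,
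$$\Sigma_{n+2}\ge M_{n-1}+\tfrac{13}{12}\mu_n=M_n+\tfrac1{12}\mu_n>L_{n-1}+4b\ge L_{n+2}+1 .$$

We claim that $\Sigma_j>L_j+1$ and $\mu_j>16b$ for all $j\ge n+2$. This holds at $n+2$. If it holds at $j$, then $\mu_{j+1}>\mu_j$ by (ii), and $\mu_{j+2}>\mu_{j+1}/2>8b$ by (iii). Hence $\Sigma_{j+1}-\Sigma_j=\min(\mu_{j+2},\max_{i\le j+1}\mu_i)>8b$, and it holds at $j+1$.

So $q_j$ increases from $n+2$ on, and $r_j\to1$. For all sufficiently large $j$ and $n+2\le i\le j+1$, we then have $\mu_i(r_j)\ge\mu_{n+2}(r_j)>16b$. This contradicts the second inequality in (11), since $L_j\le bj$. ∎

Geometric distributions are log-concave, so Lemmas 1 and 3 apply to these chains. We have $V_j=\sum_{i\le j}\mu_i(\mu_i-1)\ge M_j-j\ge j-C(1+\sigma_j)$. Coherency at $t=2$ gives $q_1>1/2$, hence $\sigma_1>1$. Uniformly in $l$ and $s$, therefore,
$$cj\le V_j\le Cj,\qquad M_j=L_j+O(\sqrt j).\tag{12}$$

### Comparison of two chains

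**Lemma 6.** *Let $q$ and $q'$ solve (10) for $(l,s)$ and $(l',s')$. Assume that $q'_1\ge q_1$, and that $l'_j=l_j$ and $s'_j\le s_j$ for $j<N$. Put $\delta_j=q'_j-q_j$ and $E_j=M'_j-M_j$. Then $0\le\delta_1\le\dots\le\delta_N$. Moreover, for large $j<N$,*
$$\delta_{j+1}-\delta_j\ge\big(1-Cj^{-1/2}\big)\frac{E_{j+1}+s_j-s'_j}{V_j}.\tag{13}$$

*Proof.* By Lemma 5, $G_j$ is nonincreasing in $q_1,\dots,q_j$, nondecreasing in $s_j$, and strictly increasing in $q_{j+1}$. Induction gives $\delta_j\ge0$ for $j\le N$. Then (10) and Lemma 5 give $\delta_{j+1}-\delta_j=r'_j-r_j\ge0$.

To estimate $r'_j-r_j$, interpolate linearly between $(\mu_i)_{i\le j+1}$ and $(\mu'_i)_{i\le j+1}$. By (12), $E_{j+1}=O(\sqrt j)$, and all the differences $\mu'_i-\mu_i$ are nonnegative. Along the segment, $T_{j+1}$ therefore has mean $L_j+O(\sqrt j)$ and variance $V_j+O(\sqrt j)$. For $k\in\{k_j,k_j+1\}$, Lemma 2 gives $h_{k-y}/h_k=e^{\vartheta y}\pi(y)$, with $\vartheta=O(j^{-1/2})$, $\alpha=O(1/j)$ and
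$$\pi(y)=1+\alpha y-\frac{y^2}{2V_j}+O(|y|^3j^{-3/2}).$$
In particular $\rho_{j+1}(k)=e^{-\vartheta}/\pi(1)=1+O(j^{-1/2})$, and in (9),
$$\beta_y=e^{\vartheta y}\Big(\pi(y)-\frac{\pi(y+1)}{\pi(1)}\Big)=e^{\vartheta y}\Big(\frac y{V_j}+O(y^3j^{-3/2})\Big).$$
Now $\sum_yyq_i^{y-1}=\mu_i^2=d\mu_i/dq_i$, and the $q_i$ are bounded away from $1$. Hence, along the whole segment,
$$\frac{\partial\rho_{j+1}(k)}{\partial\mu_i}=\frac{1+O(j^{-1/2})}{V_j}.$$
Likewise,
$$\rho_{j+1}(k_j)-\rho_{j+1}(k_j+1)=e^{-\vartheta}\Big(\frac1{\pi(1)}-\pi(-1)\Big)=\frac{1+O(j^{-1/2})}{V_j}.$$
Integrate the first estimate along the segment, and use the second for the change of offset. This gives (13). ∎

It follows that (10) has a unique solution. Indeed, order two solutions for the same data by their first coordinates. Then $\delta_j$ is nonnegative and nondecreasing, while $\sum_{i\le j}\delta_i\le E_j=O(\sqrt j)$. So $\delta=0$.

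We denote the solution by $q(l,s)$. For fixed $l$, the map $s\mapsto q(l,s)$ has a closed graph and takes values in a compact space, so it is continuous.

### Revising the future without changing the past

The next lemma shows that any change of the score beyond the critical horizon can be absorbed by a block of about $\sqrt n$ offsets. Write $\Phi_A(\sigma)=\sigma(\log\sigma+A)$.

**Lemma 7.** *There are constants $A>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m=\lceil\sqrt n\rceil$. Let $q=q(l,s)$, where $s_j=1/2$ for $j\ge n$. Let $l'$ agree with $l$ up to time $L_n+\Phi_A(\sigma_n)$. Then there are offsets $s'$, equal to $s$ outside $n\le j<n+m$, such that $q(l',s')$ and $q$ have the same first $n$ coordinates.*

*Proof.* Write $\sigma=\sigma_n$. We choose $n_0$ after $A$, so that $A\le\log\sigma$. All constants below are then independent of $A$. Let $N$ be the last index with $L_{N-1}\le L_n+\Phi_A(\sigma)$. For large $n_0$ we have $n+m\le N\le n+C\sigma\log\sigma$.

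For $x\in[1/4,3/4]$, let $s^x$ equal $x$ on $n\le j<n+m$ and $s$ elsewhere. Put $q^x=q(l',s^x)$. We claim that
$$q_1^{1/4}<q_1<q_1^{3/4}.\tag{14}$$

Suppose that $q_1^{1/4}\ge q_1$, and apply Lemma 6 with $q'=q^{1/4}$. Inside the block, (13) gives $\delta_{j+1}-\delta_j\ge c/n$. Therefore
$$\delta_{n+m}\ge c/\sigma,\qquad E_{n+m}\ge c .$$
For $n+m\le j<N$ we have $V_j=\sigma^2+O(\sigma\log\sigma)$. Also $E_{j+1}-E_j=\mu_{j+1}\mu'_{j+1}\delta_{j+1}$. With $\kappa=\sigma^{-1}(1-C\sigma^{-1}\log\sigma)$, we obtain
$$\delta_{j+1}\ge\delta_j+\kappa^2E_j,\qquad E_{j+1}\ge E_j+\mu_{j+1}^2\delta_j .$$
The Cauchy–Schwarz inequality now gives
$$\sqrt{\delta_{j+1}E_{j+1}}\ge(1+\kappa\mu_{j+1})\sqrt{\delta_jE_j}.$$
By (12), $M_N-M_{n+m}\ge L_N-L_n-C\sigma\ge\sigma(\log\sigma+A-C)$. Hence
$$\sum_{j=n+m}^{N-1}\log(1+\kappa\mu_{j+1})\ge\kappa(M_N-M_{n+m})-C\kappa^2(N-n)\ge\log\sigma+A-C .$$
Thus $\delta_NE_N\ge ce^{2A}\sigma$. But $\delta_N\le1$, and $E_N\le C\sigma$ by (12). This is a contradiction if $A$ is large enough.

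If $q_1^{3/4}\le q_1$, the same argument applies with $q^{3/4}$ as the lower chain and $q$ as the upper one. The variances of the two chains differ by $O(E_j)=O(\sigma)$, so the estimate of $V_j$ still holds. This proves (14).

By continuity there is a least $x$ with $q_1^x=q_1$. The data of the two systems coincide for $j<n$. Lemma 6, used in both directions, gives $q_j^x=q_j$ for $j\le n$. Take $s'=s^x$. ∎

### The optimal rule

**Proposition 3.** *There is a rule with geometric priors that is coherent on every score and satisfies, for all $l$ and $n$,*
$$\mu_n\le48b,\qquad cn\le\sigma_n^2\le Cn,\qquad H_n(l)\le\sigma_n(\log\sigma_n+C).$$

*Proof.* Take $A$ and $n_0$ from Lemma 7, and put $n_{i+1}=n_i+\lceil\sqrt{n_i}\rceil$. Let $l^{[x]}$ be the score that keeps the notes of $l$ with $L_{j-1}\le x$ and gives duration $a$ to all later notes.

We construct successive *plans* $q(l^{[x_i]},s^{(i)})$ such that
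$$s^{(i)}_j=\tfrac12\quad(j\ge n_i),\qquad x_i\ge L_{n_i}+\Phi_A(\sigma_{n_i}),\tag{15}$$
where $\sigma_{n_i}$ is computed in plan $i$. For plan $0$, take all offsets equal to $1/2$. By (12), a constant $x_0$ independent of $l$ satisfies (15).

Given plan $i$, put
$$x_{i+1}=\max\{x_i,\ L_{n_i}+\Phi_{A'}(\sigma_{n_i})\}.$$
The scores $l^{[x_{i+1}]}$ and $l^{[x_i]}$ agree up to time $x_i$. Lemma 7, with the choice made in its proof, provides offsets $s^{(i+1)}$ for which the first $n_i$ coordinates of the plan are unchanged. In the new plan,
$$L_{n_{i+1}}-L_{n_i}=O(\sigma_{n_i}),\qquad\sigma_{n_{i+1}}-\sigma_{n_i}=O(1).$$
So (15) holds at $i+1$ if the constant $A'$ is large enough.

Each coordinate $q_j$ and each offset $s_j$ is eventually constant in $i$, and $x_i\to\infty$. The limit therefore solves (10) for the true score $l$. We assign this chain to $l$. Proposition 2 and (12) give coherency and the bounds on $\mu_n$ and $\sigma_n$.

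It remains to bound the horizon. By induction, every score that agrees with $l$ up to time $x_i$ produces the same plans $0,\dots,i$. For $n\le n_0$, the first $n$ priors are fixed by plan $0$. For $n_i<n\le n_{i+1}$, they are fixed by plan $i+1$, and
$$x_{i+1}\le\max\{x_0,\ L_n+\Phi_{A'}(\sigma_n)\}.$$
In both cases $H_n(l)\le1+\max\{x_0,\Phi_{A'}(\sigma_n)\}$. Since $\sigma_n>1$, this is at most $\Phi_C(\sigma_n)$. ∎

Propositions 1 and 3 match. On every periodic score, this rule has
$$H_n(l)=\sigma_n\log\sigma_n+O(\sigma_n).$$
No rule with uniformly regular priors that is $\tau$-coherent on all scores has a smaller leading term there, as a function of its own $\sigma_n$. In this sense, the freedom to shape the occupancy distributions gives semi-Markov chains no advantage over Markov chains.

## 6. CONCLUSION & PERSPECTIVES

For infinite scores with bounded durations and uniformly regular priors, time-coherency of the Forward estimate ties prior uncertainty to look-ahead. A standard deviation $\sigma$ costs $\sigma\log\sigma+O(\sigma)$ time steps in the worst case. The lower bound holds even if each note only has to be decoded once, near its nominal time. The construction decodes the right note at every time step.

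Several questions remain. For an individual score with no steady mean duration, our bounds may differ by a factor of up to $b/a$. Our construction has $\sigma_n^2$ of order $n$, and we have not shown that the lower bound is attained for slower growth of the variance. Heavy-tailed priors and weakly discriminative observations are also outside the scope of the proofs.
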